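# Regression of Cumulative Distribution Functions for Every Weighting Measure at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional linear regression of cumulative distribution functions (CDFs) fits a mixture of $d$ context-dependent basis CDFs by least squares in $\mathcal L^2(\mathfrak m)$. Under model mismatch, the best mixture depends on the weighting measure $\mathfrak m$. We ask whether one sequence of valid CDF forecasts can compete with the best mixture for every $\mathfrak m$, with no assumption on the responses. Uniform convergence fails in this problem, and even an oracle that forecasts the true conditional CDFs can have linear regret. We show that regret $d\,\mathrm{polylog}(n)$ is nevertheless attainable. Up to powers of $\log n$, the minimax regret is $r=\min\{n,d,\sqrt{n\log d}\}$ for arbitrary bases in fixed and random designs. For adversarial contexts it is $\min\{n,r+\log L\}$, where $L$ is the mass of an envelope of the basis distributions. Without an envelope, two basis functions force linear regret. Our method also gives a Dvoretzky–Kiefer–Wolfowitz-type inequality for individual sequences with side information.

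## 1 Introduction

A forecast of a CDF usually has several users, who care about different parts of the distribution. Their preferences can be described by a probability measure $\mathfrak m$ on thresholds. A forecast $\widehat F$ of a response $y$ then incurs the loss $\int(\widehat F(t)-\mathbb 1\{y\le t\})^2\,\mathfrak m(dt)$, a weighted continuous ranked probability score (Gneiting and Ranjan, 2011).

Zhang, Makur and Azizzadenesheli (2022) use this loss to fit the model $F(x,t)=\theta_*^\top\Phi(x,t)$, where $\Phi$ is a known vector of contextual CDFs. They leave the choice of $\mathfrak m$ to the user. If the model is correct, all choices target the same $\theta_*$. In their mismatched model this is no longer so, and a mixture fitted to the center of the distribution may be poor in the tail. Fitting each threshold separately serves every user, but the result need not be monotone. This suggests a question: *can the choice of $\mathfrak m$ be avoided while still forecasting a CDF?*

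For sequential data there is good reason to expect a negative answer. Thresholds have infinite Littlestone dimension, so the responses can close in on a threshold by binary search and make the noise there look systematic. The usual remedy is to assume that the responses have bounded densities. We show that no condition on the responses is needed.

**Contributions.** Our main result concerns $K$ experts, each of whom announces a single probability per round. We construct a deterministic monotone forecaster whose regret to every expert, at every real threshold and on every response sequence, is $O(\log^5 n\,\log K)$. The same construction keeps $K$ weighted averages of the residuals of order $\sqrt{\log K/n}$ in Kolmogorov–Smirnov (KS) norm, up to powers of $\log n$. We then determine, up to powers of $\log n$, the minimax regret over all $\mathfrak m$ for the linear model with fixed, random and adversarial contexts. At this precision, monotonicity is free in the first two settings. In the third it costs $\log L$, a quantity that depends only on the basis.

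**Related works.** For a fixed weighting measure, logarithmic regret follows from mixability (V'yugin and Trunov, 2019; Korotin et al., 2019). Dhanuka et al. (2026) compete with mixtures in that setting. Berrisch and Ziel (2021) combine experts separately at each quantile level and repair crossings by rearrangement (Chernozhukov et al., 2010). Rearrangement preserves an integrated loss bound, but not the bounds at individual levels. Isotonic distributional regression is optimal for all thresholds at once (Henzi et al., 2021), in sample and within a class defined by order constraints.

Chernov and Vovk (2009) compete under $M$ loss functions at a cost of order $\log M$, and Lee et al. (2022) treat general finite families of objectives. Recent work on omniprediction covers many losses for binary outcomes (Liu et al., 2026) or for finitely many quantile levels (Kim et al., 2026). In our problem no finite grid of thresholds approximates the others, because all responses may fall between two grid points. The failure of sequential uniform convergence for thresholds is well known (Littlestone, 1988; Rakhlin et al., 2015), and the confidence bands of Mineiro and Howard (2023) rely on smoothness for their width. To our knowledge, no sublinear regret bound over all thresholds was known for valid CDF forecasts and arbitrary responses, even in fixed design.

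Our proof borrows relaxations (Rakhlin et al., 2012), the charging of Bayesian regret to information gain (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019), the dyadic rebuilding scheme of Bentley and Saxe (1980), and Maurey's sampling argument as used in aggregation (Tsybakov, 2003). The new ingredients are Lemmas 7–9.

**Outline.** Section 2 sets up the problem. Sections 3 and 4 give upper and lower bounds. Section 5 applies them to the mismatched model, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta^{d-1}$ for the probability simplex in $\mathbb R^d$. The norm of $\mathcal L^2(\mathbb R,\mathfrak m)$ is $\|\cdot\|_{\mathfrak m}$. Entropy, mutual information, Kullback–Leibler divergence and total variation distance are denoted by $H$, $\mathcal I$, $\mathrm{KL}$ and $\mathrm{TV}$. The letters $C$ and $c_0$ denote positive universal constants that may change from line to line. The symbol $\widetilde\Theta$ hides only constants and powers of $\log n$. Throughout, $n,d,K\ge2$ and
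$$r=r(n,d):=\min\{n,\ d,\ \sqrt{n\log d}\}.$$

**Problem setup.** A basis is a known measurable map $\Phi=(\phi_1,\dots,\phi_d)^\top$ on $\mathcal X\times\mathbb R$ such that each $\phi_i(x,\cdot)$ is a CDF. The horizon $n$ is known. In round $j$, the forecaster sees $x^{(j)}$, announces a CDF $\widehat F_j$, and then sees $y^{(j)}\in\mathbb R$. Put $\Phi_j=\Phi(x^{(j)},\cdot)$ and $\mathrm I_j(t)=\mathbb 1\{y^{(j)}\le t\}$. The *uniform regret* is
$$R_n:=\sup_{\mathfrak m}\ \sup_{\theta\in\Delta^{d-1}}\ \sum_{j=1}^n\Big(\|\widehat F_j-\mathrm I_j\|_{\mathfrak m}^2-\|\theta^\top\Phi_j-\mathrm I_j\|_{\mathfrak m}^2\Big),$$
where $\mathfrak m$ ranges over all probability measures on $\mathbb R$. By linearity it suffices to consider point masses. A bound on $R_n$ therefore also covers comparators whose weights depend on the threshold.

The responses are arbitrary and may depend on the current forecast. We consider three settings for the contexts.

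- **Fixed design.** The contexts are known in advance.
- **Random design.** The contexts are i.i.d. from an unknown distribution.
- **Adversarial.** The contexts are chosen adaptively.

We say that $\Phi$ has *envelope* $L$ if some measure $\nu$ with $\nu(\mathbb R)\le L$ satisfies
$$\phi_i(x,t)-\phi_i(x,s)\le\nu((s,t])\qquad\text{for all } i,\ x \text{ and } s<t.$$
For example, distributions on $[0,1]$ with densities at most $L$ have envelope $L$. Gaussians with variance $\sigma^2$ and means in $[-a,a]$ have envelope $1+2a/(\sigma\sqrt{2\pi})$.

The minimax regret is the least worst-case value of $\mathbb E R_n$ that a possibly randomized forecaster can achieve. We write $\mathfrak R^{\rm fix}(n,d)$ and $\mathfrak R^{\rm rand}(n,d)$ for its supremum over all bases and designs in the first two settings. We write $\mathfrak R^{\rm adv}(n,d,L)$ for its supremum over bases with envelope $L$ in the third.

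## 3 Upper bounds on the regret

### 3.1 Forecasting with scalar advice

We first suppose that the advice does not depend on the threshold. In this subsection a forecast is a nondecreasing right-continuous function $p_j:\mathbb R\to[0,1]$. If the responses lie in a known interval $[a,b]$, setting $p_j=0$ below $a$ and $p_j=1$ from $b$ onward gives a CDF with the same guarantees.

**Theorem 1 (Regret at every threshold).** *Suppose that a vector $f_j\in[0,1]^K$ is revealed before the forecast in round $j$. There is a deterministic forecaster such that, for all sequences of advice and responses and all $m\le n$,*
$$\sup_{t\in\mathbb R}\ \max_{k\in[K]}\ \sum_{j=1}^m\Big[(p_j(t)-\mathrm I_j(t))^2-(f_j(k)-\mathrm I_j(t))^2\Big]\le C\log^5 n\,\log K .$$

**Theorem 2 (KS bound for individual sequences).** *Suppose that a vector $h_j\in[-1,1]^K$ is revealed before the forecast in round $j$. There is a deterministic forecaster such that, for all sequences of weights and responses,*
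$$\max_{k\in[K]}\ \sup_{t\in\mathbb R}\ \Big|\frac1n\sum_{j=1}^n h_j(k)\big(\mathrm I_j(t)-p_j(t)\big)\Big|\le C\log^{5/2}n\,\sqrt{\frac{\log K}{n}} .$$

Both theorems are proved in Appendix A. In each round the forecaster solves a convex–concave saddle problem with $O(n^2K)$ variables.

The true conditional CDFs satisfy neither bound. To see this, start from $J=(0,1)$. In each round choose $a<b$ inside $J$ and draw the response uniformly from $\{a,b\}$. Replace $J$ by $(a,b)$ if the response is $a$, and by $(b,\sup J)$ otherwise. At any $t$ in the final interval, $\mathrm I_j(t)=1$ in every round, while the true CDF equals $1/2$ in half of the rounds on average. The oracle thus has expected regret $n/8$ to the constant advice $1$, and its expected average residual is $1/4$.

The main idea of the proof is as follows. By minimax duality, we may assume that the adversary draws a hidden threshold and a hidden expert. We predict with the isotonic regression of the expected advice on the threshold. We then organize the thresholds in a binary tree and bound the cost of monotonicity by a sum over its nodes. Each term is a product of two factors. One measures how much the threshold's position within the node says about the expert. The other measures how well the response distinguishes the node's two children.

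Binary search can keep the second factor large indefinitely, so the entropy of the threshold is not a usable potential. We instead weight the uncertainty at each node by the first factor. The total supply of this weight is controlled by the entropy of the expert, which is at most $\log K$.

### 3.2 The linear model in various settings

Let $\mathcal Z\subset\mathbb R$ be finite and nonempty. Put $[t]=-\infty$ if $t<\min\mathcal Z$ and $[t]=+\infty$ if $t\ge\max\mathcal Z$. Otherwise let $[t]$ be the largest point of $\mathcal Z$ not exceeding $t$. Define
$$\omega_m(\mathcal Z):=\max_{i\in[d]}\ \sup_t\ \sum_{j=1}^m\big|\phi_i(x^{(j)},t)-\phi_i(x^{(j)},[t])\big| .$$
This quantity does not involve the responses.

**Proposition 3 (Only the basis needs a grid).** *Given $\mathcal Z$, there is a deterministic forecaster of CDFs whose uniform regret over the first $m$ rounds is, for every $m\le n$, at most*
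$$C\log^5 n\,\big(r\log n+\log|\mathcal Z|\big)+2\omega_m(\mathcal Z).$$

**Theorem 4 (Uniform regret in the linear model).** *We have*
$$\mathfrak R^{\rm fix}(n,d)\le C\,r\log^6 n,\qquad \mathfrak R^{\rm rand}(n,d)\le C\,r\log^7 n,$$
$$\mathfrak R^{\rm adv}(n,d,L)\le C\min\{n,\ r+\log L\}\log^6 n .$$
*In the fixed and adversarial settings the forecaster is deterministic, and the bound holds on every sequence.*

The proofs are in Appendix B. For the Gaussian basis of Section 2, for instance, the regret is $d\,\mathrm{polylog}(n)$ for all weighting measures at once, even when contexts and responses are both adversarial.

## 4 Minimax lower bounds

**Theorem 5 (Lower bounds).** *Let $L\ge2$.*

1. *We have $\mathfrak R^{\rm adv}(n,d,L)\ge\frac18\min\{n,\lfloor\log_2L\rfloor-1\}$. For the basis*
$$\phi_1(x,t)=\mathbb 1\{t\ge x\},\qquad\phi_2(x,t)=\mathbb 1\{t\ge x+1\},\qquad x\in[0,1],\tag{1}$$
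*every forecaster has $\mathbb ER_n\ge n/8$ against some adversary.*
2. *Each of the three minimax regrets is at least $c_0\max\{1,\ r/\sqrt{\log n}\}$.*

The proof is in Appendix C. Together with Theorem 4, it gives
$$\mathfrak R^{\rm fix}=\widetilde\Theta(r),\qquad\mathfrak R^{\rm rand}=\widetilde\Theta(r),\qquad\mathfrak R^{\rm adv}=\widetilde\Theta\big(\min\{n,\ r+\log L\}\big).$$

The term $\log L$ is due entirely to monotonicity. If forecasts need not be CDFs, one can run exponential weights at each threshold over the finite set of mixtures used in Appendix B. This gives regret $O(r\log n)$ for every basis, including (1).

## 5 Mismatched model

Now suppose that, given the past, the context and the forecast, $y^{(j)}$ has CDF $F_j=F(x^{(j)},\cdot)$. The function $F$ is unknown and arbitrary.

**Corollary 6 (Simultaneous oracle inequality).** *In each setting, the forecaster of Theorem 4 satisfies, for every $\mathfrak m$ and every $\theta\in\Delta^{d-1}$,*
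$$\frac1n\sum_{j=1}^n\mathbb E\|\widehat F_j-F_j\|_{\mathfrak m}^2\le\frac1n\sum_{j=1}^n\mathbb E\|\theta^\top\Phi_j-F_j\|_{\mathfrak m}^2+\frac{\overline R}{n},$$
*where $\overline R$ is the corresponding bound in Theorem 4.*

Indeed, $\mathrm I_j(t)$ has conditional mean $F_j(t)$, so its conditional variance cancels between the two losses.

The mismatch enters with constant one and is measured only where $\mathfrak m$ puts mass. For adversarial contexts some condition on the basis is necessary. The proof of Theorem 5(1) gives an $F$ and a threshold at which the model is exact, yet the forecaster's mean squared error there is at least $1/8$.

## 6 Conclusion

A single monotone forecaster can be nearly optimal for all weighting measures, however irregular the responses are. The only obstruction is an irregular basis queried at adaptively chosen contexts.

Our bounds do not determine the powers of $\log n$. In particular, we do not know whether Theorem 1 holds with $O(\log K)$. The reduction in Proposition 3 enumerates a net of mixtures, so it is inefficient for large $d$. The proof also uses the order of the real line, and the multivariate case remains open.

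## Appendix A. Proofs of Theorems 1 and 2

### A.1 Ranks, trees and transition laws

Set $\ell=\lfloor\log_2n\rfloor+1$ and $\varepsilon=n^{-4}$.

**Ranks.** The rank of a threshold $t$ at time $j$ is $c_j(t)=\sum_{s\le j}\mathrm I_s(t)\in\{0,\dots,j\}$. Let $Y_{j+1}=c_j(y^{(j+1)})$. If $t\ge y^{(j+1)}$, then $c_{j+1}(t)=c_j(t)+1>Y_{j+1}$. Otherwise $c_{j+1}(t)=c_j(t)\le Y_{j+1}$. Hence
$$\mathrm I_{j+1}(t)=\mathbb 1\{c_{j+1}(t)>Y_{j+1}\},\qquad c_j(t)=c_{j+1}(t)-\mathrm I_{j+1}(t).\tag{2}$$

The map $c\mapsto c-\mathbb 1\{c>Y_{j+1}\}$ sends $\{0,\dots,j+1\}$ onto $\{0,\dots,j\}$ by merging two adjacent ranks. Composing these maps *projects* a rank to any earlier time. We keep all ranks, including those left unattained because of ties.

In round $j+1$ we forecast $t\mapsto p(c_j(t))$, where $p$ belongs to the set $\mathcal M_j$ of nondecreasing maps $\{0,\dots,j\}\to[0,1]$. This forecast is nondecreasing and right-continuous.

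**Trees.** We define ordered binary trees $\mathcal T_s$ with leaves $0,\dots,s$. The tree $\mathcal T_0$ is a single leaf. For $s\ge1$, let $2^q$ be the largest power of two dividing $s$, and let $a=s-2^q$. Obtain $\mathcal T_s$ from $\mathcal T_a$ by replacing each leaf with a balanced binary tree on the time-$s$ ranks that project to it. There are at most $2^q+1$ such ranks, so this adds at most $\ell$ levels. It follows that:

- $\mathcal T_s$ has $s$ internal nodes and depth at most $\ell^2$;
- $\mathcal T_a$ is also a top part of $\mathcal T_{s-1}$, since $s-1=a+2^{q-1}+\dots+1$.

We identify a node with the interval of ranks below it. An internal node $v$ has left child $v_0$ and right child $v_1$. Sums over $v$ run over internal nodes.

**Transition laws.** Fix $j<n$ and the history up to time $j$. A *transition law* is any joint law of
$$(Y,T^+,\iota)\in\{0,\dots,j\}\times\{0,\dots,j+1\}\times[K].$$
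These variables represent the rank of the next response, the next rank of a hidden threshold, and a hidden expert. As in (2), put $B=\mathbb 1\{T^+>Y\}$ and $T=T^+-B$. Then
$$\mathbb 1\{Y<T\}\le B\le\mathbb 1\{Y\le T\}.\tag{3}$$

Let $\pi$ be the law of $T$ and $Q$ the law of $Y$. For a node $u$ of $\mathcal T_j$, let $Q_u$ be the law of $Y$ given $T\in u$, and let
$$\widetilde Q_u=\frac{\pi(u)Q_u+\varepsilon Q}{\pi(u)+\varepsilon},\qquad e(u)=\pi(u)\,\mathcal I(\iota;T\mid T\in u).$$
If $\pi(u)=0$, take $Q_u=Q$ and $e(u)=0$. For an internal node $v$, let $\delta(v)=\mathrm{TV}(\widetilde Q_{v_0},\widetilde Q_{v_1})$. We will charge the regret of a round to
$$\mathcal D:=\mathcal I(\iota;B\mid T)+\kappa_1\sum_v e(v)\,\delta(v)^2,\qquad\kappa_1:=12800\,\ell^2 .$$

### A.2 Comparison with a monotone rule

For a function $g$ of the rank, let $\operatorname{osc}_g(v)=\min_{a\in\mathbb R}\int_v|g-a|\,d\pi$.

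**Lemma 7.** *For every transition law and every $g:\{0,\dots,j\}\to[-1,1]$,*
$$\mathbb E[g(T)B]\le\max_{0\le\tau\le j+1}\mathbb E[g(T)\mathbb 1\{T\ge\tau\}]+2\sum_v\operatorname{osc}_g(v)\,\delta(v)+\frac4n .$$

*Proof.* For a node $u$, define
$$\psi_u(y)=\mathbb 1\{y<\min u\}\int_ug\,d\pi+\mathbb 1\{y\in u\}\max_{0\le\tau\le j+1}\int_{u\cap[\tau,\infty)}g\,d\pi .$$
We write $Q_u\psi$ for the mean of $\psi$ under $Q_u$. By (3), $\mathbb E[g(T)B]$ is at most the sum of $Q_u\psi_u$ over the leaves. At the root, $Q_u\psi_u$ is the maximum in the statement. By telescoping, it suffices to prove that
$$\mathrm{err}(v):=Q_{v_0}\psi_{v_0}+Q_{v_1}\psi_{v_1}-Q_v\psi_v\le2\operatorname{osc}_g(v)\,\delta(v)+4n^{-2}.\tag{4}$$
We may assume $\pi(v)>0$. Checking the cases $y<\min v$, $y\in v_0$, $y\in v_1$ and $y>\max v$ gives
$$\psi_{v_0}+\psi_{v_1}\le\psi_v.\tag{5}$$

*Case 1: one child has mass at most $n^{-2}$.* We have $|\psi_u|\le\pi(u)$ and $\pi(v)Q_v=\pi(v_0)Q_{v_0}+\pi(v_1)Q_{v_1}$. By (5),
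$$\mathrm{err}(v)\le\sum_{b\in\{0,1\}}(Q_{v_b}-Q_v)\psi_{v_b}\le\frac{4\pi(v_0)\pi(v_1)}{\pi(v)}\le4n^{-2}.$$

*Case 2: both children have mass above $n^{-2}$.* Let $\lambda=\mathrm{TV}(Q_{v_0},Q_{v_1})$. Since $\mathrm{TV}(Q_{v_b},\widetilde Q_{v_b})\le n^{-2}$, we have $\lambda\le\delta(v)+2n^{-2}$.

Write $Q_{v_b}=(1-\lambda)Q^\circ+\lambda Q'_{v_b}$ with probability measures $Q^\circ,Q'_{v_0},Q'_{v_1}$. Then $Q_v=(1-\lambda)Q^\circ+\lambda Q'_v$, where $\pi(v)Q'_v=\sum_b\pi(v_b)Q'_{v_b}$. By (5), the contribution of $Q^\circ$ to $\mathrm{err}(v)$ is nonpositive. Hence
$$\mathrm{err}(v)\le\lambda\big[Q'_{v_0}\psi_{v_0}+Q'_{v_1}\psi_{v_1}-Q'_v\psi_v\big].$$

Suppose first that $g$ equals a constant $a$ on $v$. Then $\psi_u=\pi(u)\chi_u$ for $u\in\{v,v_0,v_1\}$, where
$$\chi_u(y)=a\mathbb 1\{y<\min u\}+\max\{a,0\}\mathbb 1\{y\in u\}.$$
Both $\chi_{v_0}$ and $\chi_{v_1}$ are at most $\chi_v$, so the bracket is nonpositive.

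In general, replacing $g$ by $a$ changes $\psi_u$ by at most $\int_u|g-a|\,d\pi$. The bracket is therefore at most $2\operatorname{osc}_g(v)$. Since $\operatorname{osc}_g(v)\le1$, this proves (4). ∎

### A.3 Oscillation of the isotonic residual

Fix $f\in[0,1]^K$ and work on the support of $\pi$. Let $G(c)=\mathbb E[f(\iota)\mid T=c]$. Let $p$ be the $\mathcal L^2(\pi)$ projection of $G$ onto the nondecreasing functions, and let $g=G-p$. The standard optimality conditions (Barlow et al., 1972) give
$$\int_{\{p=s\}}g\,d\pi=0\ \text{ for all }s,\qquad\int_{[\tau,\infty)}g\,d\pi\le0\ \text{ for all }\tau.\tag{6}$$
In particular, $p$ takes values in $[0,1]$ and extends to an element of $\mathcal M_j$. Put $V(v)=\mathbb E[(f(\iota)-p(T))^2\,\mathbb 1\{T\in v\}]$.

**Lemma 8.** *For every node $v$, $\operatorname{osc}_g(v)\le40\sqrt{e(v)V(v)}$.*

*Proof.* Assume $\pi(v)>0$. In this proof, integrals and norms of functions of the rank refer to $\pi(\cdot\mid v)$. Let $\bar e=e(v)/\pi(v)$ and $\bar V=V(v)/\pi(v)$. Let $w_c$ and $w_v$ be the laws of $\iota$ given $T=c$ and given $T\in v$. Let $\sigma(c)^2$ be the variance of $f$ under $w_c$. Then
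$$\bar e=\int_v\mathrm{KL}(w_c\|w_v),\qquad\bar V=\int_v(\sigma^2+g^2).$$
By Markov's inequality, some $c_*\in v$ satisfies both $\mathrm{KL}(w_{c_*}\|w_v)\le2\bar e$ and $\sigma(c_*)^2+g(c_*)^2\le2\bar V$.

Put $G_*=G(c_*)$, and let $\rho(c)$ be the Euclidean distance between $\sqrt{w_c}$ and $\sqrt{w_{c_*}}$. Squared Hellinger distance is at most KL divergence, so the triangle inequality gives
$$\|\rho\|\le(1+\sqrt2)\sqrt{\bar e}.\tag{7}$$
Let $N=\{c\in v:\rho(c)\le1/2\}$ and $N'=v\setminus N$.

*Variation of $G$ on $N$.* Factor $w_c-w_{c_*}$ as a difference of squares and apply Cauchy–Schwarz:
$$|G(c)-G_*|=\Big|\sum_k(f(k)-G_*)(w_c-w_{c_*})(k)\Big|\le\rho(c)\big(\sigma(c)+|G(c)-G_*|+\sigma(c_*)\big).$$
On $N$ this gives $|G-G_*|\le2\rho\,(\sigma+\sigma(c_*))$. Hence
$$\int_N|G-G_*|\le2(1+\sqrt2)\,\|\rho\|\sqrt{\bar V}.\tag{8}$$

*The set $N'$.* By Markov's inequality and Cauchy–Schwarz,
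$$\pi(N'\mid v)\le\sqrt{\pi(N'\mid v)}\le2\|\rho\|,\qquad\int_{N'}|g|\le2\|\rho\|\sqrt{\bar V}.\tag{9}$$

*Variation of $p$ on $N$.* Let $s$ be the point of $[\min_vp,\max_vp]$ nearest to $G_*$. Suppose that $v^+=v\cap\{p>s\}$ is nonempty. Then $G_*\le s$, and $\{p>s\}$ is the union of $v^+$ and all ranks to the right of $v$. By (6), $\int_{v^+}g\ge0$. Therefore
$$\int_{v^+\cap N}(p-s)=\int_{v^+\cap N}(G-s)-\int_{v^+\cap N}g\le\int_{v^+\cap N}|G-G_*|+\int_{v^+\cap N'}|g| .$$
Symmetrically, if $v^-=v\cap\{p<s\}$ is nonempty, then $G_*\ge s$ and $\int_{v^-}g\le0$. The same bound then holds for $s-p$ on $v^-$. Adding the two bounds gives
$$\int_N|p-s|\le\int_N|G-G_*|+\int_{N'}|g|.$$

Finally, take $a=G_*-s$. By the choice of $s$, $|a|\le|g(c_*)|\le\sqrt{2\bar V}$. By (8) and (9),
$$\int_v|g-a|\le2\int_N|G-G_*|+2\int_{N'}|g|+|a|\,\pi(N'\mid v)\le(8+6\sqrt2)\,\|\rho\|\sqrt{\bar V}.$$
The claim follows from (7), since $(8+6\sqrt2)(1+\sqrt2)<40$. ∎

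### A.4 The potential

For $z\in[0,2n]$ and $x_0,x_1\in[0,1]$, let
$$\varphi(z,x_0,x_1)=(z+\varepsilon)\log\frac{n^{17}(x_0+\varepsilon)(x_1+\varepsilon)}{(z+\varepsilon)^2}.$$
The argument of the logarithm lies in $[n^7/9,\ n^{27}]$. The logarithm thus lies between $2$ and $A:=27\log n$, so
$$0\le\varphi\le A(z+\varepsilon),\qquad0\le\partial_z\varphi\le A.\tag{10}$$

Set $\kappa_2=\kappa_1A\ell$ and $\kappa_3=1+\kappa_1A\ell^2$. Let $\mu$ be a law of $(T,\iota)$ at time $j$, and let $T_a$ denote the projection of $T$ to time $a$. Define
$$\mathcal H_j(\mu)=\kappa_1\sum_{v\in\mathcal T_j}\varphi\big(e(v),\pi(v_0),\pi(v_1)\big)+\kappa_2\sum_{q=0}^{\ell-1}H\big(\iota\mid T_{2^q\lfloor j/2^q\rfloor}\big)+\kappa_3H(\iota\mid T).$$
Since $e(v)\le\log(n+1)\le n$, this function is well defined, continuous and nonnegative. It depends on the history only through $Y_1,\dots,Y_j$.

**Lemma 9.** *Each $\mathcal H_j$ is concave. Given a transition law, let $\mu$ be the law of $(T,\iota)$ and let $\mu_Y$ be the law of $(T^+,\iota)$ given $Y$. Then, with $Y_{j+1}=Y$,*
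$$\mathbb E\,\mathcal H_{j+1}(\mu_Y)\le\mathcal H_j(\mu)-\mathcal D+\kappa_1An\varepsilon .$$

*Proof.* We first update the law and then rebuild the tree. Define the intermediate quantity $\mathcal H'(\mu_Y)$ by evaluating the formula for $\mathcal H_j$ conditionally on $Y$, with two changes. We replace $e(v)$ by
$$e_y(v)=\mathbb P(T\in v\mid Y=y)\,\mathcal I(\iota;T^+\mid T\in v,\,Y=y),$$
and we condition the last entropy on $T^+$ in place of $T$.

*Step 1: $\mathbb E\mathcal H'(\mu_Y)\le\mathcal H_j(\mu)-\mathcal D$.* Let
$$J=\mathcal I(\iota;T^+,Y\mid T),\qquad J(v)=\sum_{c\in v}\pi(c)\,\mathcal I(\iota;T^+,Y\mid T=c).$$
Then $J\ge\mathcal I(\iota;B\mid T)$, and the depth bound gives $\sum_vJ(v)\le\ell^2J$.

Fix $v$. Since $T$ is a function of $(T^+,Y)$, the chain rule gives
$$\mathbb Ee_Y(v)\le\pi(v)\,\mathcal I(\iota;T^+,Y\mid T\in v)=e(v)+J(v).$$
Put $z_y=e_y(v)+\max\{e(v)-\mathbb Ee_Y(v),0\}$ and $z=\mathbb Ez_Y$. Then $e_y(v)\le z_y\le2n$ and $e(v)\le z\le e(v)+J(v)$.

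Let $x_{b,y}=\mathbb P(T\in v_b\mid Y=y)$. By Bayes' rule,
$$\widetilde Q_{v_b}(y)=Q(y)\,\frac{x_{b,y}+\varepsilon}{\pi(v_b)+\varepsilon}.$$
Define the probability measure $\widehat Q(y)=Q(y)(z_y+\varepsilon)/(z+\varepsilon)$. Substituting into the definition of $\varphi$ gives the identity
$$\mathbb E\varphi(z_Y,x_{0,Y},x_{1,Y})=\varphi\big(z,\pi(v_0),\pi(v_1)\big)-(z+\varepsilon)\sum_{b\in\{0,1\}}\mathrm{KL}\big(\widehat Q\,\|\,\widetilde Q_{v_b}\big).$$
By Pinsker's inequality and the triangle inequality, the last sum is at least $\delta(v)^2$. Using the derivative bounds in (10),
$$\mathbb E\varphi\big(e_Y(v),x_{0,Y},x_{1,Y}\big)\le\varphi\big(e(v),\pi(v_0),\pi(v_1)\big)+AJ(v)-e(v)\delta(v)^2 .$$

Summing over $v$, the first term of the potential increases in expectation by at most $\kappa_1A\ell^2J-\kappa_1\sum_ve(v)\delta(v)^2$. The second term does not increase in expectation, because conditioning reduces entropy. The third decreases by exactly $\kappa_3J$. This proves Step 1.

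The same calculation applies when $T^+=T$ and $Y$ is an arbitrary binary random variable. In that case $\mathcal H'=\mathcal H_j$, and we obtain $\mathbb E\mathcal H_j(\mu_Y)\le\mathcal H_j(\mu)$. Hence $\mathcal H_j$ is concave.

*Step 2: $\mathcal H_{j+1}(\mu_y)\le\mathcal H'(\mu_y)+\kappa_1An\varepsilon$ for each $y$.* All quantities in this step are computed under $\mu_y$. Let $2^q$ be the largest power of two dividing $j+1$, and let $a=j+1-2^q=2^q\lfloor j/2^q\rfloor$.

The internal nodes of $\mathcal T_a$ contribute equally to both sides. The other internal nodes of $\mathcal T_j$ are removed, which cannot increase the potential.

The new nodes form at most $\ell$ layers. Within a layer they are disjoint, and $T_a$ is constant on each of them. Complete a layer to a partition that refines the level sets of $T_a$. Since conditioning reduces entropy, the values $e_y(v)$ in the layer sum to at most
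$$\Gamma:=H(\iota\mid T_a)-H(\iota\mid T^+).$$
By (10), the new nodes add at most $\kappa_1A(\ell\Gamma+n\varepsilon)$.

In the second sum, the $q$th entropy drops by $\Gamma$ and no other entropy increases. Since $\kappa_2=\kappa_1A\ell$, the terms involving $\Gamma$ cancel. ∎

### A.5 The forecaster

**Lemma 10.** *Suppose that before each round a payoff $u(\xi,b,k)$ is revealed, continuous and convex in the forecast value $\xi\in[0,1]$. Let $\beta\ge0$, and suppose that for every transition law some $p\in\mathcal M_j$ satisfies*
$$\mathbb E\,u(p(T),B,\iota)\le\mathcal D+\beta.$$
*Then a deterministic forecaster keeps the cumulative payoff, evaluated at $(p_j(t),\mathrm I_j(t),k)$, at most $\Lambda+n\beta$ for all $t$, all $k$ and all times up to $n$. Here*
$$\Lambda:=(\kappa_2\ell+\kappa_3)\log K+\kappa_1An^{-2}\le C\log^5n\,\log K .$$

*Proof.* Set $S_0=0$. If $p\in\mathcal M_j$ is played in round $j+1$, set
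$$S_{j+1}(c,k)=S_j(c-b,k)+u\big(p(c-b),b,k\big),\qquad b=\mathbb 1\{c>Y_{j+1}\}.$$
By (2), the cumulative payoff at $(t,k)$ is $S_j(c_j(t),k)$. Since $\mathcal H_j\ge0$, it is at most
$$\Psi_j:=\max_\mu\big\{\mathbb E_\mu S_j(T,\iota)+\mathcal H_j(\mu)\big\}.$$

The forecaster chooses $p\in\mathcal M_j$ to minimize the largest value of $\Psi_{j+1}$ over the possible values of $Y_{j+1}$. That largest value is the maximum, over transition laws, of
$$\mathbb E\big[S_j(T,\iota)+u(p(T),B,\iota)+\mathcal H_{j+1}(\mu_Y)\big].$$
This objective is continuous, and convex in $p$. It is concave in the transition law, because its last term is a sum of perspectives of concave functions. Both domains are compact and convex, so the minimum and maximum may be exchanged (Sion, 1958).

The hypothesis and Lemma 9 now give $\Psi_{j+1}\le\Psi_j+\beta+\kappa_1An\varepsilon$. Finally, $\mathcal T_0$ has no internal nodes, so $\Psi_0\le(\kappa_2\ell+\kappa_3)\log K$. ∎

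We need one more estimate. For $f\in\mathbb R^K$ and $G(T)=\mathbb E[f(\iota)\mid T]$, the Cauchy–Schwarz and Pinsker inequalities give
$$\mathbb E[(f-G)B]=\mathbb E\big[(f-G)\big(\mathbb E[B\mid\iota,T]-\mathbb E[B\mid T]\big)\big]\le\sqrt{\tfrac12\,\mathbb E(f-G)^2\;\mathcal I(\iota;B\mid T)},\tag{11}$$
where we abbreviate $f(\iota)$ and $G(T)$ to $f$ and $G$.

**Proof of Theorem 1.** Take $u(\xi,b,k)=(\xi-b)^2-(f(k)-b)^2$, where $f$ is the current advice. Given a transition law, choose $p$ and $g$ as in A.3. Let $V=\mathbb E(f-p)^2$, so that $V\ge\mathbb E(f-G)^2$.

By (6), $\mathbb E[(f-p)p]=\mathbb E[gp]=0$. Hence
$$\mathbb Eu=2\mathbb E[(f-G)B]+2\mathbb E[gB]-V .$$
By (11), the first term is at most $V/2+\mathcal I(\iota;B\mid T)$.

By (6), the maximum in Lemma 7 is zero. Also $\sum_vV(v)\le\ell^2V$. Lemmas 7 and 8 and the AM–GM inequality therefore give
$$2\mathbb E[gB]\le160\sum_v\sqrt{e(v)V(v)}\,\delta(v)+\frac8n\le\frac V2+\kappa_1\sum_ve(v)\delta(v)^2+\frac8n .$$
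Thus $\mathbb Eu\le\mathcal D+8/n$, and Lemma 10 bounds the regret by $\Lambda+8$. ∎

**Proof of Theorem 2.** Adjoin the negatives of the weights. This doubles $K$ and removes the absolute value. For $\eta>0$, take $u(\xi,b,k)=\eta\,h(k)(b-\xi)$, where $h$ is the current weight vector.

Given a transition law, let $g(T)=\mathbb E[h(\iota)\mid T]$. Let $p=\mathbb 1\{\cdot\ge\tau\}$, where $\tau$ attains the maximum in Lemma 7. Pinsker's inequality and Cauchy–Schwarz give $\operatorname{osc}_g(v)\le\sqrt{2\pi(v)e(v)}$. By (11), Lemma 7 and $\sum_v\pi(v)\le\ell^2$,
$$\mathbb Eu\le\eta\sqrt{\mathcal I(\iota;B\mid T)/2}+2\eta\sum_v\sqrt{2\pi(v)e(v)}\,\delta(v)+\frac{4\eta}n\le\mathcal D+\eta^2+\frac{4\eta}n .$$
Lemma 10 bounds each weighted sum of residuals by $\Lambda/\eta+n\eta+4$. Choose $\eta=\sqrt{\Lambda/n}$. ∎

## Appendix B. Proofs of upper bounds for the linear model

The regret never exceeds $n$, so we may assume $r<n$. This implies $\log d\le r$.

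**Proof of Proposition 3.** For an integer $s\ge1$, let $\Delta_s$ consist of the points of $\Delta^{d-1}$ whose coordinates are multiples of $1/s$. Then $|\Delta_s|\le\min\{(s+1)^d,d^s\}$.

Apply Theorem 1 to the experts $\vartheta^\top\Phi_j(z)$, indexed by $(\vartheta,z)\in\Delta_s\times\mathcal Z$. Set $\widehat F_j(t)=0$ for $t<\min\mathcal Z$, $\widehat F_j(t)=1$ for $t\ge\max\mathcal Z$, and $\widehat F_j(t)=p_j(t)$ otherwise. This is a CDF.

Fix $t$ and $\theta$, and keep the labels $\mathrm I_j(t)$ fixed. Replacing $\theta^\top\Phi_j(t)$ by $\theta^\top\Phi_j([t])$ changes the comparator's total loss by at most $2\omega_m(\mathcal Z)$. If $[t]$ is infinite, the new comparator equals our forecast.

Otherwise, let $\vartheta\in\Delta_s$ be the empirical distribution of $s$ independent indices drawn from $\theta$. The variable $\vartheta^\top\Phi_j([t])$ has mean $\theta^\top\Phi_j([t])$ and variance at most $1/(4s)$. Hence some expert's loss exceeds that of the new comparator by at most $n/(4s)$. The regret is therefore at most
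$$C\log^5n\,\log\big(|\Delta_s|\,|\mathcal Z|\big)+\frac n{4s}+2\omega_m(\mathcal Z).$$
Choose $s=n$ if $r=d$, and $s=\lceil\sqrt{n/\log d}\,\rceil$ otherwise. ∎

**Proof of Theorem 4.** *Adversarial contexts.* Let $\mathcal Z$ consist of the points $\inf\{t:\nu((-\infty,t])\ge q/n\}$, for integers $1\le q<n\,\nu(\mathbb R)$. Then $1\le|\mathcal Z|\le nL$. Each component of $\mathbb R\setminus\mathcal Z$ has $\nu$-mass at most $1/n$, so $\omega_n(\mathcal Z)\le1$. Apply Proposition 3.

*Fixed design.* Use the same argument, with $\nu$ equal to the sum of the $nd$ basis distributions at the known contexts. Then $\log L\le\log n+r$.

*Random design.* The first round costs at most one. Restart the forecaster on each epoch $(m,2m]$, for $m=1,2,4,\dots$. If the last epoch is incomplete, extend the contexts beyond $n$ for the analysis.

Given the contexts, draw $Z_{ji}\sim\phi_i(x^{(j)},\cdot)$ independently for $j\le2m$ and $i\in[d]$. The forecaster uses the grid $\mathcal Z=\{Z_{ji}:j\le m,\ i\in[d]\}$. The points with $j>m$, which we call new, serve only in the analysis.

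For each $i$, sort the i.i.d. variables $Z_{1i},\dots,Z_{2m,i}$, breaking ties at random. Let $W$ be the length of the longest run of consecutive new points in any of these $d$ lists. Any $q$ given positions in a list are all new with probability at most $2^{-q}$. Hence $\mathbb P(W\ge q)\le2md\,2^{-q}$, and $\mathbb EW\le\log_2(2md)+2$.

The half-open interval between $[t]$ and $t$ contains no grid point, so it contains at most $W$ new points from each list. Take expectations given the contexts and $\mathcal Z$. This shows that the epoch's value of $\omega$ is at most the conditional mean of $W$.

By Proposition 3, each epoch has expected uniform regret at most $Cr\log^6n$. There are $O(\log n)$ epochs. ∎

## Appendix C. Proof of Theorem 5

**Part 1.** Let $m=\min\{n,\lfloor\log_2L\rfloor-1\}$ and $M=2^m$. Restrict the basis (1) to $\mathcal X=\{1/M,2/M,\dots,1\}$. It then has envelope $2M\le L$. For $d>2$, repeat a basis function.

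Draw $U$ uniformly from $\mathcal X$. At context $x$, let the response be $0$ if $x\le U$, and $3$ otherwise. In every round,
$$\mathrm I_j(U)=\mathrm I_j(U+1)=\mathbb 1\{x^{(j)}\le U\}=\phi_1(x^{(j)},U)=\phi_2(x^{(j)},U+1).$$
So the best comparator has zero loss at each of the thresholds $U$ and $U+1$.

In each of the first $m$ rounds, let $x^{(j)}$ be the smallest point in the upper half of the values of $U$ that are consistent with the past. Given the past, the label is then a fair coin.

Let $q=\widehat F_j(1)$. By monotonicity, $\widehat F_j(U)\le q\le\widehat F_j(U+1)$. If the label is $1$, the loss at $U$ is at least $(1-q)^2$. If it is $0$, the loss at $U+1$ is at least $q^2$. The expected sum of the two losses is thus at least $1/4$ per round.

Consequently, for some value of $U$, one of the two thresholds has expected regret at least $m/8$. For the unrestricted basis (1), take $m=n$.

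**Part 2.** This is a standard random-sign argument. Let $\mathcal X=[0,1]^d$, and let $\phi_i(x,\cdot)$ be the CDF on $\{0,1\}$ with $\phi_i(x,0)=x_i$. This basis has envelope $2$.

Take independent uniform signs $\xi_{ji}$ and $\zeta_j$. For $\gamma\in(0,1]$, set $x^{(j)}_i=(1+\gamma\xi_{ji})/2$, and choose responses in $\{0,1\}$ so that $\mathrm I_j(0)=(1+\zeta_j)/2$. At $t=0$, every forecaster has expected loss at least $n/4$, even if it knows all the contexts in advance.

Take $k$ disjoint blocks of $M=\lfloor d/k\rfloor\ge2$ coordinates. In each block, select the first index maximizing $\sum_j\zeta_j\xi_{ji}$. Let $\theta$ be uniform on the selected indices.

For fixed $j$, the selected signs $\zeta_j\xi_{ji}$ are independent across blocks. By symmetry in $j$, they have the common mean
$$a=\frac1n\,\mathbb E\max_{i\le M}\sum_{j=1}^n\zeta_j\xi_{ji}\ \ge\ c_0\min\Big\{1,\sqrt{\frac{\log M}n}\Big\},$$
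where the inequality is the usual lower bound for the maximum of $M$ independent random walks.

With $\gamma=\frac12\min\{1,ka\}$, the comparator's expected loss is at most
$$\frac n4\Big(1-2\gamma a+\gamma^2\big(a^2+1/k\big)\Big)\le\frac n4(1-\gamma a).$$
Therefore
$$\mathbb ER_n\ge\frac n8\min\{a,ka^2\}\ge c_0\min\big\{n,\ \sqrt{n\log M},\ k\log M\big\}.$$

The choice $k=\lfloor d/2\rfloor$ gives $c_0\min\{\sqrt n,d\}$. This is at least a constant, and it is at least $c_0r/\sqrt{\log n}$ when $d\le n^2$. When $d>n^2$, the choice $k=n$ gives $M\ge\lfloor\sqrt d\rfloor$ and hence the bound $c_0r$.

The contexts are i.i.d., so this covers the random and adversarial settings. Averaging over the contexts yields a fixed design with the same bound. ∎
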